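# How Much Luck Can Preference Aided Imitation Learning Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference Aided Imitation Learning (PAIL) gives more weight to demonstrations with high return and then matches their state-action distribution. However, part of a high return is luck, and a matching learner may give up reward in order to look lucky. In this paper, we determine exactly how much luck the procedure tolerates. For a Markov demonstrator, horizon $H$ and any regular $f$-divergence, mild reweighting improves the policy whenever luck explains less than $\mathbf{4H/(H+1)^2}$ of the return variance, and this constant is optimal. We also find the optimal threshold over all learners whose matching error is within a factor $C$ of the minimum. It is $\Theta(C/H)$ for $C\le H$, so robustness to luck costs as much as the compounding error of behavioral cloning. For the $\ell_1$ objective, the threshold jumps from $0$ to $1$ at $C=2H-1$. Finally, in a six-state MDP with exact rewards, demonstration augmentation converges almost surely to the worst policy from every initial dataset.

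## 1. Introduction

Imitation learning from imperfect demonstrations often improves the data first and imitates them afterwards. PAIL (Cao et al., 2024) weights each trajectory by $\exp(R^p(\tau)/\beta)$, where $R^p$ is a return learned from preferences. It matches the state-action distribution of the weighted data and periodically adds its own best trajectories to the dataset. With a correct preference reward, reweighting cannot lower the average return of the data. Does imitating the better data give a better policy?

In a stochastic environment, the weights also favor lucky transitions, which no policy can reproduce. Behavioral cloning (BC) copies only action probabilities and ignores this discrepancy. Distribution matching tries to repair it, by the same mechanism that protects it from compounding error. If lucky episodes leave a lasting trace in the state, the learner takes costly actions that produce the same trace.

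In this paper, we show that this effect is governed by the share of return variance due to luck, and we compute the largest share that any learner with a given matching accuracy can tolerate. The optimum is attained by a rule that sees only the dynamics and the weighted data. Above the threshold, there are instances where *every* policy of that accuracy is worse than the demonstrator.

We then study the augmentation loop and show that the harm can accumulate until the worst policy is reached. This failure differs from the known optimism of return-weighted cloning: in our example, cloning takes a favorable gamble and PAIL learns to refuse it.

## 2. Related Work

**Imitation of reweighted trajectories.** Reward-weighted cloning goes back to Dayan & Hinton (1997). Ghosh et al. (2020) split such methods into an improvement step and a projection, and observe that the projection may cancel the improvement. Russo (2026) proves that cloning successful trajectories never lowers the success probability, and points out that the clone does not reproduce their occupancy. Strong selection can make cloning optimistic (Levine, 2018; Paster et al., 2022). These analyses fit actions or whole trajectories. Guo et al. (2018) instead match the occupancy of their best episodes, and leave guarantees under stochastic dynamics to future work. For PAIL's weights, Cao et al. (2024) bound the loss relative to the best demonstrator, and Saha & Das (2026) bound the sensitivity of the discriminator loss to score errors. Our results determine when improvement is guaranteed.

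**Distribution matching and compounding error.** Matching can save a horizon factor over BC (Ross & Bagnell, 2010; Xu et al., 2020). Rohatgi et al. (2025) study approximation ratios for misspecified imitation at the trajectory level, Viano et al. (2021) study demonstrations from different dynamics, and Jena et al. (2020) combine matching and cloning losses. We give an exact trade-off between the approximation ratio and policy improvement.

## 3. Preliminaries

**Markov decision process.** Except in Section 4.3, we use an episodic MDP with horizon $H\ge2$, finite state sets, finite state-dependent action sets, a random initial state and real rewards $r_t(s,a)$. Rescaling rewards into $[0,1]$ only rescales $\beta$. Policies are Markov and may depend on $t$. A policy $\pi$ has trajectory law $P^\pi$, state-action marginals $d_t^\pi$ and value $V^\pi=\mathbb E_\pi R$, where $R=\sum_{t=1}^Hr_t(s_t,a_t)$.

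An *instance* is an MDP together with a demonstrator $\pi$ such that $\operatorname{Var}_\pi R>0$ and every $d_t^\pi$ has full support. Unmarked expectations are under $P^\pi$. We write $\langle X,Y\rangle=\mathbb E[XY]$ and $\|X\|^2=\mathbb E[X^2]$.

**Skill and luck.** We use the return decomposition of Pan & Schölkopf (2024). Let $V_t$ be the value function of $\pi$, with $V_{H+1}=0$, and put

$$
A_t=r_t(s_t,a_t)+\mathbb E[V_{t+1}(s_{t+1})\mid s_t,a_t]-V_t(s_t),\qquad L_t=V_t(s_t)-\mathbb E[V_t(s_t)\mid s_{t-1},a_{t-1}],
$$

where $L_1=V_1(s_1)-V^\pi$. The skill $A=\sum_tA_t$ and the luck $L=\sum_tL_t$ satisfy $R-V^\pi=A+L$. The summands are martingale differences, so $\operatorname{Var}R=\|A\|^2+\|L\|^2$. The *luck share* is

$$
\lambda=\|L\|^2/\operatorname{Var}R .
$$

For a preference reward $r^p$, we define $R^p,A^p,L^p$ in the same way.

**Distribution matching.** Given target marginals $q_t$, the learner minimizes

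$$
F(\pi')=\sum_{t=1}^H D(d_t^{\pi'}\,\|\,q_t). \tag{1}
$$

With $D$ the $\ell_1$ distance, this is the episodic form of Eq. (8) of Cao et al. (2024). We call $D(p\|q)=\sum q\,f(p/q)$ *regular* if $f$ is convex, $f(0)=f(0+)$, $f(1)=0$, and $f$ is twice continuously differentiable near $1$ with $f''(1)>0$. Examples are both KL divergences, $\chi^2$, Jensen–Shannon (JS), and squared Hellinger distance $\mathsf h^2=\sum(\sqrt p-\sqrt q)^2$. We use the standard inequalities $\mathsf h^2/3\le\mathrm{JS}\le\mathsf h^2\le\min\{\mathrm{KL},\ell_1\}$ (see Topsøe, 2000).

## 4. Method

Section 4.1 defines luck tolerance, Section 4.2 computes it and gives an optimal learner, and Section 4.3 treats augmentation. All proofs are in Appendix B.

### 4.1. Reweighting of Lucky Demonstrations

With unlimited demonstrations, PAIL's weights produce the law

$$
Q(\tau)\propto P^\pi(\tau)\exp(R^p(\tau)/\beta).
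$$

Let $q_t$ be its marginals. Weighted BC returns the policy $\pi^q_t(a\mid s)=q_t(s,a)/q_t(s)$.

**Definition 4.1.** For $C\ge1$, a policy $\pi'$ is a *$C$-match* if $F(\pi')\le C\min F$. The *luck tolerance* $\theta(C,H)$ is the supremum of all $\theta\in[0,1]$ with the following property: in every instance with horizon $H$, $r^p=r$ and $\lambda<\theta$, and for all sufficiently large $\beta$, some $C$-match has value greater than $V^\pi$.

The definition allows the $C$-match to be chosen with full knowledge of the reward. An upper bound on $\theta$ therefore applies to every algorithm.

### 4.2. Imitation from the Reweighted Demonstrations

Our learner, *anchored matching*, returns a $C$-match of least cloning loss:

$$
\hat\pi_\beta\in\arg\min_{\pi':\,F(\pi')\le C\min F}J(\pi'),\qquad J(\pi')=\sum_t\mathbb E_{q_t}\log\frac{\pi^q_t(a\mid s)}{\pi'_t(a\mid s)}. \tag{2}
$$

A minimizer exists by compactness and lower semicontinuity. The case $C=1$ is exact distribution matching. Define

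$$
\kappa(C,H)=\max_{0\le x\le\sqrt{H-1}}\frac{\big(x-\sqrt{C-1}\big)_+\sqrt{H-1-x^2}}{1+x^2}. \tag{3}
$$

**Theorem 4.2.** *Let $D$ be regular and $C\ge1$.*

*(a) For every instance and every preference reward, anchored matching satisfies*

$$
\liminf_{\beta\to\infty}\ \beta\,(V^{\hat\pi_\beta}-V^\pi)\ \ge\ \underbrace{\langle A,A^p\rangle}_{\text{skill gain}}-\underbrace{\kappa(C,H)\,\|A\|\,\|L^p\|}_{\text{luck error}} .
$$

*If $C=1$, this holds for every choice of exact matches.*

*(b) Let $C<H$ and $\sigma_A,\sigma_L>0$. There is an instance with at most two states per step, $r^p=r$, $\|A\|=\sigma_A$ and $\|L\|=\sigma_L$, in which every family $\pi_\beta$ of $C$-matches satisfies*

$$
\limsup_{\beta\to\infty}\ \beta\,(V^{\pi_\beta}-V^\pi)\ \le\ \sigma_A^2-\kappa(C,H)\,\sigma_A\sigma_L .
$$

The gain and the error both scale as $1/\beta$. Raising $\beta$ shrinks the loss in (b) but never removes it.

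**Corollary 4.3.** *For every regular divergence, $\theta(C,H)=1/(1+\kappa(C,H)^2)$. In particular,*

$$
\theta(1,H)=\frac{4H}{(H+1)^2},\qquad \frac CH\le\theta(C,H)\le\frac{16C}{H}\quad(1\le C\le H),
$$

*and $\theta(C,H)=1$ if and only if $C\ge H$.*

At $H=1000$, a luck share of $0.4\%$ is enough to make exact matching harmful. The worst case needs long memory. If the maximal correlation between consecutive states under $\pi$ is at most $\varrho<1$, then Theorem 4.2(a) also holds with $2/(1-\varrho)$ in place of $H$.

The $\ell_1$ objective allows no gradual trade-off.

**Theorem 4.4.** *For the $\ell_1$ objective, $\theta(C,H)=0$ if $C<2H-1$, and $\theta(C,H)=1$ if $C\ge2H-1$. Weighted BC attains the latter.*

Definition 4.1 lets the required $\beta$ depend on the instance. At the cost of a constant factor in the threshold, an explicit value suffices, whatever the numbers of states and actions.

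**Theorem 4.5.** *There is an absolute constant $c_0>0$ with the following property. Let $D$ be JS or $\mathsf h^2$, let $r^p=r$, and let $R$ take values in an interval of length $B$. If $\lambda\le c_0/H$ and $\beta\ge HB/c_0$, then every exact match $\hat\pi$ satisfies $V^{\hat\pi}-V^\pi\ge\operatorname{Var}R/(2\beta)$.*

### 4.3. Demonstration Augmentation

We now take the setting of Cao et al. (2024): discounted returns, normalized discounted occupancies $d^\pi$, finite datasets and a fixed $\beta$. We give PAIL the true reward. Starting from a nonempty multiset of feasible trajectories, each round proceeds as follows.

1. Weight the dataset by $\exp(R(\tau)/\beta)$, and let $q$ be its discounted occupancy.
2. Choose any $C$-match $\pi_k$ for the objective $D(d^{\pi'}\|q)$.
3. Sample $M$ independent episodes from $\pi_k$.
4. Add $m\le M$ of them to the dataset, either by independent draws with probabilities proportional to $\exp(R(\tau)/\beta^{\rm aug})$ or by taking the best $m$.

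**Theorem 4.6.** *For every $b\in(0,1/2)$, there is a six-state MDP with rewards in $[0,1]$, optimal value $\gamma/2$ and worst value $\gamma b$, with the following property. For all $\beta,\beta^{\rm aug}>0$, all $1\le m\le M$ and every initial dataset,*

$$
V^{\pi_k}\to\gamma b\quad\text{almost surely}
$$

*in each of these cases:*

*(a) $D=\ell_1$, $C=1$ and $\gamma^2>2/3$.*

*(b) $D$ is $\ell_1$, JS or $\mathsf h^2$, $C\ge1$ is arbitrary, and $\gamma\in[\gamma_0,1)$ for some $\gamma_0=\gamma_0(b,\beta,M,C)<1$.*

The initial dataset may consist entirely of optimal demonstrations. The fraction $2b$ of the optimal value that remains can be arbitrarily small.

## 5. Synthetic Tasks

The negative results come from three tasks, which we solve analytically in place of experiments. They answer three questions. **Q1:** How can a little luck outweigh skill? **Q2:** Why is $\ell_1$ more fragile? **Q3:** How does augmentation lose an optimal policy?

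**Task 1: a lasting mark (Q1).** There is one initial state, where the demonstrator picks $a\in\{\pm1\}$ uniformly. The next state $z\in\{\pm1\}$ has probability $(1+\alpha az)/2$, where $0<\alpha<1$. It is absorbing and has one action. The rewards at steps 1 and 2 are chosen so that

$$
R=-\sigma_Aa+\sigma_L\frac{z-\alpha a}{\sqrt{1-\alpha^2}} .
$$

The bad action $a=1$ makes the lucky state $z=1$ more likely. The objective (1) counts the action once and the mark $H-1$ times.

**Task 2: a rare action (Q2).** The initial states $+1,-1,0$ have probabilities $\frac14,\frac14,\frac12$. At $s=\pm1$, a common action leads to $X_s$ and a rare action leads to $Y_{-s}$. The demonstrator takes the rare action with probability $\eta$. State $0$ has one action, which leads to $Y_{+1}$ or $Y_{-1}$ with equal probability.

The states $X_z,Y_z$ are absorbing, have one action, and pay $z$ at step 2. With $I$ the indicator of the rare action, the reward at step 1 in state $s=\pm1$ is $2sI+Ks(I-\eta)$. All other rewards are zero. The $\ell_1$ objective charges nothing extra for changing a rare action by a large relative amount.

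**Task 3: a favorable gamble (Q3).** The start state has two actions. *Gamble* leads to state *win* or state *lose* with equal probability, and *settle* leads to state *safe*. These three states pay $1$, $0$ and $b$, respectively. Both *win* and *safe* then lead to an absorbing state $X$, while *lose* leads to an absorbing state $Y$. All other rewards are zero.

Gambling with probability $g$ has value $\gamma(g/2+(1-g)b)$. On population data, weighted BC multiplies the odds of gambling by

$$
\frac{e^{\gamma/\beta}+1}{2e^{\gamma b/\beta}}\ge e^{\gamma(1/2-b)/\beta}>1 .
$$

A matching learner instead sees too few visits to $Y$ in the weighted data, and settling is its only way to avoid $Y$.

## 6. Discussion and Future Work

We determined when imitating reweighted demonstrations is guaranteed to improve on the demonstrator. The answer is the same for all regular divergences, and tolerance grows in proportion to the approximation ratio one accepts. This is compatible with PAIL's success on locomotion benchmarks, where transitions are deterministic and luck enters only through the initial state.

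The exact thresholds concern the episodic objective, population data and large $\beta$. Like the analysis of Cao et al. (2024), ours omits the policy entropy bonus. The positive results assume a Markov demonstrator. The negative results also cover mixtures, since the demonstrators in Tasks 1 and 2 are mixtures of deterministic policies. Guarantees for general mixtures and a sharp trade-off at fixed $\beta$ remain open.

## A. Contributions over Existing Work

**Compared to the analysis of PAIL.** Theorem 4.3 of Cao et al. (2024) bounds the value loss by a nonnegative quantity. It cannot certify improvement, and it does not cover augmentation. We give an optimal condition for improvement and show that the loop can collapse.

**Compared to analyses of weighted cloning.** The skill gain in Theorem 4.2 is the familiar first-order gain of weighted BC, for which Russo (2026) gives exact identities. The luck error, its optimal constant and the lower bound for all learners are new, to our knowledge. Theorems 4.2 and 4.4 use only that the weights are $1+R^p/\beta+O(\beta^{-2})$. They therefore also apply to linear weights, for which cloning is always safe.

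**Techniques.** The local forms of $J$ and $F$ are the Fisher metrics of Kakade and of Morimura (see Müller & Montúfar, 2022). At $C=1$, Lemma B.2 is an inequality of Kantorovich–Wielandt type, and $4H/(H+1)^2$ is Kantorovich's constant.

## B. Proof

### B.1. Local Expansion

Put $\epsilon=1/\beta$. Let $\mathcal U$ be the space of sums $u=\sum_tu_t(s_t,a_t)$ with $\mathbb E[u_t\mid s_t]=0$. Let $\mathcal L$ be the space of sums $\ell=\ell_1(s_1)+\sum_{t\ge2}\ell_t(s_{t-1},a_{t-1},s_t)$ with $\mathbb E\ell_1=0$ and $\mathbb E[\ell_t\mid s_{t-1},a_{t-1}]=0$. All summands are martingale differences. Hence $\mathcal U\perp\mathcal L$ and $\|u\|^2=\sum_t\|u_t\|^2$. Note that $A,A^p\in\mathcal U$ and $L,L^p\in\mathcal L$.

For $X=u+\ell$, we have

$$
\mathbb E[X\mid s_t,a_t]=u_t(s_t,a_t)+\mathbb E[X\mid s_t]. \tag{4}
$$

Indeed, the terms after $u_t$ have conditional mean zero, and the terms before it are independent of $a_t$ given $s_t$.

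Define $T$ on $\mathcal U\oplus\mathcal L$ by $TX=(\mathbb E[X\mid s_t])_{t=2}^H$, with the direct-sum norm on its range. Conditional expectations are contractions, so $\|T\|^2\le H-1$. For $v\in\mathcal U$, put

$$
\Phi(v)=\sum_t\big\|\mathbb E[v-L^p\mid s_t,a_t]\big\|^2,\qquad \Psi(v)=\sum_t\mathbb E\,\big|\mathbb E[v-L^p\mid s_t,a_t]\big| .
$$

The two terms on the right of (4) are orthogonal, so

$$
\Phi(v)=\|v\|^2+\|T(v-L^p)\|^2+\|L^p_1\|^2 . \tag{5}
$$

Every policy has a unique representation $\pi_{\epsilon,v}=\big(\pi_t\,(1+\epsilon(A_t^p+v_t))\big)_t$ with $v\in\mathcal U$. We call $v$ its coordinate. Every fixed $v$ defines a policy once $\epsilon$ is small.

**Lemma B.1.** *As $\epsilon\to0$, the coordinate of $\pi^q$ is $O(\epsilon)$. Uniformly over bounded $v$,*

$$
V^{\pi_{\epsilon,v}}-V^\pi=\epsilon\langle A,A^p+v\rangle+O(\epsilon^2),\qquad J(\pi_{\epsilon,v})=\tfrac12\epsilon^2\|v\|^2+o(\epsilon^2). \tag{6}
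$$

*For regular $D$, the function $2F(\pi_{\epsilon,v})/(f''(1)\epsilon^2)$ converges to $\Phi(v)$ uniformly on bounded sets, and its minimum converges to $\min\Phi$. The coordinates of $C$-matches stay bounded, and each of their limit points satisfies $\Phi(v)\le C\min\Phi$. For $D=\ell_1$, the same holds with $F/\epsilon$ and $\Psi$.*

*Proof.* The densities of $P^{\pi_{\epsilon,v}}$ and $Q$ with respect to $P^\pi$ are

$$
1+\epsilon(A^p+v)+O(\epsilon^2)\qquad\text{and}\qquad1+\epsilon(A^p+L^p)+O(\epsilon^2).
$$

The first gives the value expansion, because $L\perp\mathcal U$. The second, together with (4), gives $\pi^q_t=\pi_t(1+\epsilon A^p_t+O(\epsilon^2))$. The expansion of $J$ is then the second-order expansion of the KL divergence. Taking marginals gives

$$
d_t^{\pi_{\epsilon,v}}-q_t=\epsilon\,d_t^\pi\,\mathbb E[v-L^p\mid s_t,a_t]+O(\epsilon^2),
$$

from which both limits of $F$ follow.

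It remains to show boundedness. For regular $D$, subtract from $f$ its tangent at $1$, which does not change $D$. By convexity, $f(x)\ge c_f\min\{(x-1)^2,1\}$ for some $c_f>0$. A $C$-match $\pi'$ has $F(\pi')\le CF(\pi)=O(\epsilon^2)$. Therefore $d_t^{\pi'}=q_t+O(\epsilon)=d_t^\pi+O(\epsilon)$. For $\ell_1$, the same follows from $F(\pi')\le CF(\pi)=O(\epsilon)$.

Full support now gives $\pi'=\pi+O(\epsilon)$, so the coordinates are bounded. This includes exact minimizers. Uniform convergence on bounded sets then yields the claims about minima and limit points. □

### B.2. Proof of Theorem 4.2

Put $n=H-1$, $c=\sqrt{C-1}$ and $\kappa=\kappa(C,H)$. Both parts use the identity

$$
\nu^2+(x\nu-y)^2=\frac{y^2}{1+x^2}+(1+x^2)\Big(\nu-\frac{xy}{1+x^2}\Big)^2. \tag{7}
$$

**Lemma B.2.** *There is $v_C\in\mathcal U$ with $\Phi(v_C)\le C\min\Phi$ and $\|v_C\|\le\kappa\|L^p\|$.*

*Proof.* Let $T_U$ and $T_L$ be the restrictions of $T$ to $\mathcal U$ and $\mathcal L$. Since these spaces are orthogonal,

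$$
T_UT_U^*+T_LT_L^*=TT^*\preceq nI . \tag{8}
$$

Take a singular value decomposition $T_Ue_i=x_ig_i$, with orthonormal families $(e_i)$ and $(g_i)$ and with $0<x_i\le\sqrt n$. Let $y_i=\langle g_i,T_LL^p\rangle$. A component of $v$ in $\ker T_U$ only increases (5). On the span of the $e_i$,

$$
\Phi\Big(\sum_i\nu_ie_i\Big)=\Phi_0+\sum_i\big[\nu_i^2+(x_i\nu_i-y_i)^2\big]
$$

for a constant $\Phi_0\ge0$. By (7), $\min\Phi=\Phi_0+\sum_iy_i^2/(1+x_i^2)$.

Choose $v_C=\sum_ih_iy_ie_i$ with $h_i=(x_i-c)_+/(1+x_i^2)$. By (7) again,

$$
\Phi(v_C)-\min\Phi=\sum_i\frac{\min\{x_i,c\}^2\,y_i^2}{1+x_i^2}\le(C-1)\min\Phi .
$$

To bound the norm, let $\psi=\sum_ih_i^2y_ig_i$. Then $\|v_C\|^2=\sum_ih_i^2y_i^2=\langle T_L^*\psi,L^p\rangle$. By (8) and (3),

$$
\|T_L^*\psi\|^2\le n\|\psi\|^2-\|T_U^*\psi\|^2=\sum_i(n-x_i^2)h_i^4y_i^2\le\kappa^2\|v_C\|^2 .
$$

Cauchy–Schwarz gives $\|v_C\|\le\kappa\|L^p\|$. □

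*Proof of (a).* Let $v^*$ be the unique minimizer of the strictly convex function $\Phi$. Let $\hat v$ be a limit point of the coordinates of $\hat\pi_\beta$. We claim that $\|\hat v\|\le\|v_C\|$.

If $C\min\Phi=\min\Phi$, then Lemmas B.1 and B.2 give $\hat v=v^*=v_C$. This argument applies to arbitrary $C$-matches, and it covers $C=1$.

Otherwise, fix $\eta\in(0,1)$ and let $v'=(1-\eta)v_C+\eta v^*$. By convexity, $\Phi(v')<C\min\Phi$. Lemma B.1 shows that $\pi_{\epsilon,v'}$ is a $C$-match for small $\epsilon$. By (2) and (6), $\|\hat v\|\le\|v'\|$. Letting $\eta\to0$ proves the claim.

Thus $\langle A,\hat v\rangle\ge-\kappa\|A\|\|L^p\|$ for every limit point, and (6) finishes the proof. □

*The mixing case.* Part (a) used $H$ only through the bound $\|T\|^2\le n$. The states form a Markov chain, so under the correlation assumption, centered functions $g_t(s_t)$ satisfy $|\langle g_t,g_k\rangle|\le\varrho^{|t-k|}\|g_t\|\|g_k\|$. Hence

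$$
\Big\|\sum_tg_t\Big\|^2\le\frac{1+\varrho}{1-\varrho}\sum_t\|g_t\|^2 .
$$

The components of $TX$ are centered and $\langle TX,g\rangle=\langle X,\sum_tg_t\rangle$. We may therefore take $n=(1+\varrho)/(1-\varrho)$.

*Proof of (b).* Since $C<H$, the maximum in (3) is attained at some $x\in(c,\sqrt n)$. Use Task 1 with $\alpha=x/\sqrt n$. Its skill and luck are $A=-\sigma_Aa$ and $L=\sigma_L(z-\alpha a)/\sqrt{1-\alpha^2}$, which have the required norms.

Every $v\in\mathcal U$ has the form $\nu a$. From $\mathbb E[a\mid z]=\alpha z$, we get $\mathbb E[L\mid z]=\sigma_L\sqrt{1-\alpha^2}\,z$. Hence

$$
\Phi(\nu a)=\nu^2+(x\nu-y)^2,\qquad y=\sigma_L\sqrt{n-x^2}.
$$

By (7), the inequality $\Phi(\nu a)\le C\min\Phi$ forces

$$
\nu\ge\frac{(x-c)y}{1+x^2}=\kappa\sigma_L .
$$

Every limit point of $C$-matches thus has $\langle A,A+v\rangle=\sigma_A^2-\sigma_A\nu\le\sigma_A^2-\kappa\sigma_A\sigma_L$. The claim follows from Lemma B.1. □

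### B.3. Proof of Corollary 4.3

The inequality $\|A\|>\kappa\|L\|$ is equivalent to $\lambda<1/(1+\kappa^2)$. Below this threshold, Theorem 4.2(a) gives improvement. For each $\lambda$ strictly between the threshold and $1$, part (b) gives an instance where all $C$-matches lose value. Also, $\kappa=0$ exactly when $C\ge H$.

For $C=1$, the maximum in (3) is at $x^2=n/(n+2)$. This gives $\kappa^2=(H-1)^2/(4H)$ and $\theta=4H/(H+1)^2$.

For $1\le C\le H$, let $x_*=\sqrt C+\sqrt{C-1}$, so that $C\le x_*^2\le4C$. The function $(x-c)/(1+x^2)$ attains its maximum $1/(2x_*)$ at $x_*$. For $x\ge c$, we have $n-x^2\le H-C$. Hence $\kappa^2\le(H-C)/(4C)$, and $\theta\ge C/H$.

If $x_*^2\le n$, evaluating (3) at $x_*$ gives $1+\kappa^2\ge(n+3x_*^2)/(4x_*^2)\ge H/(16C)$. Otherwise $16C>4n\ge H$, and the upper bound is trivial. □

### B.4. Proof of Theorem 4.4

*The case $C\ge2H-1$.* Fix any policy $\pi'$. Put $\delta_t=\|d_t^{\pi'}-q_t\|_1$ and $e_t=\|d_t^{\pi^q}-q_t\|_1$. Since $\pi^q$ has the action conditionals of $q_t$, the number $e_t$ equals the distance between the state marginals. All policies share the initial state law, so $e_1\le\delta_1$.

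Let $\mathcal P_t$ be the transition kernel and $\bar q_{t+1}$ the state marginal of $q_{t+1}$. Then

$$
e_{t+1}\le\|\mathcal P_t(d_t^{\pi^q}-q_t)\|_1+\|\mathcal P_t(q_t-d_t^{\pi'})\|_1+\|\mathcal P_td_t^{\pi'}-\bar q_{t+1}\|_1\le e_t+\delta_t+\delta_{t+1}.
$$

Thus $e_t\le\delta_t+2\sum_{k<t}\delta_k$, and $\sum_te_t\le(2H-1)\sum_t\delta_t$. So $\pi^q$ is a $C$-match. By Lemma B.1, it gains $\epsilon\|A\|^2+O(\epsilon^2)$, which is eventually positive when $\lambda<1$.

*The case $C<2H-1$.* Put $\delta=1-C/(2H-1)>0$. Use Task 2 with $K>0$ and $\eta=\delta/(2K+2)$. The return is $s+Ks(I-\eta)$ from $s=\pm1$, and a uniform sign from state $0$. Therefore $\|L\|=1$ and $\|A\|^2=K^2\eta(1-\eta)/2$. In particular, $\lambda\to0$ as $K\to\infty$.

Parametrize $v\in\mathcal U$ by numbers $\xi_{\pm1}$ through

$$
d_1^\pi(s,\text{rare})\,v(s,\text{rare})=-s(\xi_s-\eta)/4 .
$$

The entries of $d_t^\pi\,\mathbb E[v-L\mid s_t,a_t]$ are zero at state $0$, and otherwise are as follows.

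| Step | Location | Entry |
|---|---|---|
| $1$ | $(s,\text{rare})$ | $-s\xi_s/4$ |
| $1$ | $(s,\text{common})$ | $s(\xi_s-1)/4$ |
| $2,\dots,H$ | $X_s$ | $s(\xi_s-1)/4$ |
| $2,\dots,H$ | $Y_{-s}$ | $-s(\xi_s-1)/4$ |

Hence

$$
\Psi=\tfrac14\sum_{s=\pm1}\big(|\xi_s|+(2H-1)|\xi_s-1|\big),\qquad\min\Psi=\tfrac12 .
$$

Let $\bar\xi$ be the mean of $\xi_{+1}$ and $\xi_{-1}$. We have $\Psi\ge(2H-1)(1-\bar\xi)/2$, so $\Psi\le C/2$ forces $\bar\xi\ge\delta$. At every limit point of $C$-matches,

$$
\langle A,A+v\rangle=\tfrac12K^2\eta(1-\eta)-\tfrac12K(\bar\xi-\eta)\le\tfrac12K\big((K+1)\eta-\delta\big)=-\tfrac14K\delta<0 .
$$

By Lemma B.1, all $C$-matches are worse than $\pi$ for large $\beta$. □

### B.5. Proof of Theorem 4.5

All implied constants in this proof are absolute. Put $X=R-V^\pi$, $\sigma=\|X\|$ and $\delta=\epsilon B\le c_0/H$. We have $|X|\le B$. Also $|A_t|\le B$, since $A_t$ is a difference of two conditional expectations of $R$. Taylor expansion gives

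$$
\log\mathbb Ee^{\epsilon X}=\tfrac12\epsilon^2\sigma^2(1+O(\delta)),\qquad \frac{dQ}{dP^\pi}=1+\epsilon X+O\big(\delta\epsilon(|X|+\sigma)\big).
$$

It follows that

$$
\mathbb E_QX=\epsilon\sigma^2(1+O(\delta)),\qquad \mathrm{KL}(Q\|P^\pi)=\tfrac12\epsilon^2\sigma^2(1+O(\delta)),
$$

$$
\mathbb E_QA=\epsilon\|A\|^2+O(\delta\epsilon\sigma^2),\qquad \mathbb E_Q\sum_tA_t^2=\|A\|^2(1+O(\delta)).
$$

Let $\pi'_t=\pi_t(1+\epsilon A_t)$. Expanding the logarithm gives

$$
\Lambda:=\mathrm{KL}(Q\|P^{\pi'})=\mathrm{KL}(Q\|P^\pi)-\mathbb E_Q\sum_t\log(1+\epsilon A_t)=\epsilon^2\sigma^2\big(\lambda/2+O(\delta)\big).
$$

Thus $H\Lambda=O(c_0\epsilon^2\sigma^2)$. Optimality of $\hat\pi$ and data processing give

$$
\sum_t\mathsf h^2(d_t^{\hat\pi},q_t)\le3F(\hat\pi)\le3F(\pi')\le3H\Lambda .
$$

We now use Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). It states that if $Q$ and $P'$ are laws of a finite sequence, with successive conditional kernels $Q_i$ and $P'_i$, then $\mathsf h^2(Q,P')\le c_1\sum_i\mathbb E_Q\,\mathsf h^2(Q_i,P'_i)$ for an absolute constant $c_1$. We apply it with $P'=P^{\hat\pi}$.

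The weight $e^{\epsilon R}$ is a product over steps, so $Q$ is Markov and its action kernels are $\pi^q_t$. By the triangle inequality and data processing, the action term at step $t$ is at most $4\mathsf h^2(d_t^{\hat\pi},q_t)$. The laws $P^{\hat\pi}$ and $P^{\pi'}$ have the same state kernels. By the KL chain rule, the state terms therefore sum to at most $\Lambda$. Hence

$$
\mathsf h^2:=\mathsf h^2(Q,P^{\hat\pi})=O(c_0\epsilon^2\sigma^2).
$$

Finally, write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and apply Cauchy–Schwarz:

$$
|\mathbb E_{\hat\pi}X-\mathbb E_QX|\le2\mathsf h\sqrt{\mathbb E_QX^2}+B\mathsf h^2=O(\sqrt{c_0}\,\epsilon\sigma^2).
$$

So $V^{\hat\pi}-V^\pi\ge\epsilon\sigma^2(1-O(\sqrt{c_0}))$, and a sufficiently small $c_0$ proves the theorem. □

### B.6. Proof of Theorem 4.6

Use Task 3. Its trajectories are of three types: win, lose and safe. Let $x_w,x_l,x_s$ be their shares in the dataset, and let $q_w,q_l,q_s$ be their shares after reweighting. Let $g$ be the gambling probability of the chosen policy.

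*Step 1: imitation.* We show that

$$
g/2\le\min\{1/2,q_l\}+3\eta\,(q_l+q_w), \tag{9}
$$

where $\eta=0$ in case (a) and $\eta^2=6C(1-\gamma^2)/\gamma^2$ in case (b). In case (b), we take $\gamma_0\ge1/2$ large enough that $\eta\le1$. The inequality is trivial if $q_l>1/2$, so assume $q_l\le1/2$.

The $\ell_1$ distance between the policy's occupancy and $q$ is

$$
2(1-\gamma)|g-q_w-q_l|+(\gamma-\gamma^2)\Big(\big|\tfrac g2-q_w\big|+\big|\tfrac g2-q_l\big|+|1-g-q_s|\Big)+\gamma^2|g-2q_l| .
$$

The sum of the first two terms is $2(1-\gamma^2)$-Lipschitz in $g$. In case (a), this constant is less than $\gamma^2$. The unique minimizer is therefore $g=2q_l$, which gives (9).

In case (b), the displayed distance at $g=2q_l$ equals $2(1-\gamma^2)|q_l-q_w|$. All three divergences satisfy $\mathsf h^2/3\le D\le\ell_1$. Keeping only state $Y$ in $\mathsf h^2$, every $C$-match satisfies

$$
\tfrac13\gamma^2\big(\sqrt{g/2}-\sqrt{q_l}\big)^2\le2C(1-\gamma^2)(q_l+q_w).
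$$

Thus $\sqrt{g/2}\le\sqrt{q_l}+\eta\sqrt{q_l+q_w}$, and squaring gives (9).

*Step 2: reweighting.* Put $\omega=e^{-b/(2\beta)}$ and $\zeta=(1-\omega)/2$. Since $\gamma\ge1/2$, a losing trajectory has at most $\omega$ times the weight of either other type. Hence $q_l\le\omega x_l/(\omega x_l+1-x_l)$.

If $x_l\le1/(1+\omega)$, the denominator is at least $2\omega/(1+\omega)$, so $q_l\le(1-\zeta)x_l$. Otherwise $1/2\le(1-\zeta)x_l$. In both cases, $\min\{1/2,q_l\}\le(1-\zeta)x_l$. All weights lie in $[1,e^{1/\beta}]$, so also $q_l+q_w\le e^{1/\beta}(x_l+x_w)$.

Put $\mu=\zeta/(2M)$ and $Z=x_l+\mu x_w$, so that $x_l+x_w\le Z/\mu$. In case (b), enlarge $\gamma_0$ until $3\eta e^{1/\beta}\le\mu\zeta/2$. In both cases, (9) yields

$$
g/2\le(1-\zeta/2)Z. \tag{10}
$$

*Step 3: augmentation.* Condition on the past. Losing episodes have the lowest return. Under either selection rule, their expected share among the added episodes is at most their expected share in the batch, which is $g/2$. The expected share of winning episodes among those added is at most the probability that the batch contains one, which is at most $Mg/2$.

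By (10), the expected value of $x_l+\mu x_w$ on the added episodes is at most

$$
(1+\mu M)\,g/2\le(1-\zeta^2/4)Z .
$$

Let $N_k=N_0+km$ be the dataset size in round $k$. Then

$$
\mathbb E[Z_{k+1}\mid\text{past}]\le\Big(1-\frac{\zeta^2m}{4N_{k+1}}\Big)Z_k .
$$

So $Z_k$ is a nonnegative supermartingale and converges almost surely. Since $\sum_k1/N_k=\infty$, we have $\mathbb EZ_k\to0$, and the limit is zero by Fatou's lemma. By (10), $g_k\to0$ almost surely. Therefore $V^{\pi_k}\to\gamma b$. □
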